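# On Average Reward Policy Evaluation in Algebraic Infinite-State Systems: A Logarithmic Ergodic Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to estimate the average reward of a finite memory policy from one trajectory of an unknown partially observable system, with finitely many actions and observations but possibly infinitely many states. Running averages are justified when the induced process is asymptotically mean stationary, which already fails for a two-sided queue. We show that this condition is not needed in *algebraic* systems, for bounded rewards that are finite-state functions of the history. The class contains linear predictive state representations, as well as pushdown systems and single-server priority queues observed through their finite control, whether stable or not. We obtain three results. First, the expected average reward always exists, and averaging with step size $1/(t\log t)$ converges almost surely to a limit with this expectation. The limit is constant whenever the average reward does not depend on the history. Second, among non-summable step sizes with $t\alpha_t$ non-increasing, exactly those with $t\alpha_t\to0$ give convergence in probability in all algebraic systems. Third, for a fixed memory size the average reward is analytic in the policy outside a null set, and with resets it can be optimized outside that set without a convergence test.

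## 1 Introduction

Model-free reinforcement learning (RL) evaluates a policy by averaging the rewards it collects. Grinberg and Precup [1] pointed out that this can fail in a system with infinitely many states, even if the policy has finite memory. They called a system *absolutely asymptotically mean stationary* if every finite memory policy induces an asymptotically mean stationary (AMS, [2]) process, and proposed this as the condition for learning. Finite partially observable Markov decision processes (POMDPs) and linear predictive state representations (PSRs, [5]) satisfy it [1, 3, 4]. Simple queues need not. This leaves open whether policies can be evaluated in such systems at all. Policy improvement is also left open in [1].

The AMS property concerns averages with equal weights, and an agent is free to use other weights. We show that one fixed choice, weight $1/t$ on the $t$-th reward, converges almost surely under every finite memory policy in every system whose generating function is algebraic. This covers pushdown systems and single-server queues with any number of fixed priority classes, observed through their finite control. Rewards must be bounded finite-state functions of the history. No stability, recurrence or reset is assumed. As in the AMS theory, the limit may depend on the trajectory, and its mean is the expected average reward.

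The closest results come from verification. Long-run averages of probabilistic pushdown automata are analyzed in [6, 7] when the relevant expected running times are finite. Their discounted rewards are treated in [8], and tail bounds for infinite expected running times in [9]. Limit frequencies exist for probabilistic vector addition systems with one counter, and with two counters under a condition that excludes null recurrence [10]. Logarithmic averaging of the signs of a random walk goes back to Lévy and to Erdős and Hunt [11], and underlies almost sure limit theory [12]. The use of algebraicity to obtain limits of expected discounted values is due to Bewley and Kohlberg [13]. Our main new step is that algebraicity of the *second* moments forces rewards at different time scales to decorrelate. It uses no independence, Markov property or invariant measure. To our knowledge, the resulting almost sure theorem is new even for probabilistic pushdown automata.

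After the background, we give two examples that delimit what can be expected. We then introduce algebraic systems, prove the ergodic theorem, and apply it to policy evaluation and improvement.

## 2 Background

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. A system is a function $\mu:(\mathcal A\times\mathcal O)^*\to[0,1]$ that equals $1$ on the empty word and satisfies $\sum_o\mu(wao)=\mu(w)$ for all $w,a$. Thus $\mu(w)$ is the probability of the observations in $w$ when its actions are taken.

A policy with $d$ memory states starts from $M_1=1$. At time $t$ it draws $A_t\sim\pi(\cdot|M_t)$, observes $O_t$, and draws $M_{t+1}\sim\phi(\cdot|M_t,A_t,O_t)$. The parameter $\theta=(\pi,\phi)$ ranges over a product of simplices $\Theta_d$. We drop one coordinate per simplex, so that $\Theta_d$ has non-empty interior.

Throughout, the reward is $R_t=r(M_t,A_t,O_t)\in[0,1]$. By enlarging the memory, this covers every finite-state function of the history, such as a function of the last few steps. Put $h_n=\sum_{t\le n}1/t$ and, for $0<\epsilon<1$,

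$$\bar R_n=\frac1n\sum_{t\le n}R_t,\qquad L_n=\frac1{h_n}\sum_{t\le n}\frac{R_t}t,\qquad V_\epsilon=\epsilon\sum_{t\ge1}(1-\epsilon)^{t-1}R_t .$$

By the Hardy–Littlewood theorem [16], for any bounded sequence, $V_\epsilon\to v$ as $\epsilon\to0$ if and only if $\bar R_n\to v$.

A *schedule* is a sequence $\alpha_t\in(0,1]$ with $t\alpha_t$ non-increasing and $\sum\alpha_t=\infty$. It defines the usual estimator

$$\hat G_t=\hat G_{t-1}+\alpha_t(R_t-\hat G_{t-1}),\qquad \hat G_0\in[0,1].\tag{1}$$

The schedule $1/t$ gives $\bar R_t$, and $1/(th_t)$ gives $L_t$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is, and is *Nash* if it is also analytic. We use three standard facts [17, 18].

**(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers closures, limits and derivatives. A semialgebraic set with empty interior, in particular a graph, lies in the zero set of a nonzero polynomial. A semialgebraic function on an open set is analytic outside such a zero set.

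**(F2)** A semialgebraic function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$. If $f(\theta,\epsilon)$ is semialgebraic and tends to $0$ with $\epsilon$ for each $\theta$, there is one $c>0$ such that, for each $\theta$, $|f(\theta,\epsilon)|\le\epsilon^c$ for all sufficiently small $\epsilon$.

**(F3)** Sums, products and compositions of Nash functions are Nash, and the implicit function theorem holds for Nash functions.

## 3 Finite memory policies whose running averages diverge

### 3.1 Two-sided queue

Take the controlled queue of [1] and allow its length $N_t$ to be negative, so that it represents either stock or backlog. We have $N_0=0$, and the two actions add $\pm1$. The observation is the sign of $N_t$, and $R_t=(1+\operatorname{sgn}N_t)/2$. Under the uniformly random policy $ER_t=1/2$ for all $t$, so the value to be estimated is $1/2$.

**Proposition 1.** *Under this policy:*

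*(a) If a schedule does not satisfy $t\alpha_t\to0$, then $\hat G_t$ does not converge in probability.*

*(b) There is $c>0$ such that, for $n\ge2$, every average $\sum_{t\le n}w_tR_t$ with deterministic non-negative weights summing to one has variance at least $c/\log n$.*

*Proof.* (a) Since $t\alpha_t$ is bounded away from zero, there is an integer $b\ge2$ with $\sum_{n<t\le bn}\alpha_t\ge\log3$ for all $n$. Consider the event that $N_t>0$ on $[n,bn]$ and $N_t<0$ on $[b^2n,b^3n]$. By Donsker's theorem its probability is bounded away from zero for large $n$. On this event $\hat G_{bn}\ge2/3$ and $\hat G_{b^3n}\le1/3$.

(b) Reflection at the first zero gives, for $s\le t$,

$$\operatorname{Cov}(R_s,R_t)=\tfrac14P\{N\text{ has no zero in }[s,t]\}\ge0 .$$

By Donsker's theorem this is at least some $c_0>0$ whenever $t\le2s$. Let $W_j$ be the total weight on $[2^j,2^{j+1})$. The variance is at least $c_0\sum_jW_j^2\ge c_0/(1+\log_2n)$. $\square$

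In particular this system is not absolutely AMS, and all the standard schedules $t^{-\beta}$, $1/2<\beta\le1$, fail in it.

### 3.2 Two queues without priority

Now let the agent add or remove jobs at either of two queues and see which are empty. Start with one job in the first queue. A finite memory policy can repeatedly remove a job from the first queue and add two to the second until the first is empty, and then exchange the roles of the queues.

The phases double in length. With reward $1$ in every other phase, the deterministic sequence $\bar R_n$ has limit points $1/3$ and $2/3$, so even the expected average reward does not exist. A positive result for several queues must therefore restrict how they are served.

## 4 Algebraic systems and predictive representations

Assign a square matrix $X_{ao}$ to each action–observation pair, and let $X_w$ be the product along the word $w$. For small matrices, the generating function $\mu[X]=\sum_w\mu(w)X_w$ converges.

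**Definition 1.** *A system is **algebraic** if, for matrices of every size, the entries of $\mu[X]$ are Nash functions of the entries of $X$ near $X=0$.*

For a linear PSR these entries are rational functions. We now exhibit a large family of infinite-state examples.

### 4.1 Priority systems

We use the ordered multi-stack machines of [15]. A *machine* has a finite control set $Q$, $k$ stacks over disjoint finite alphabets, and finitely many rules. The *active symbol* of a configuration is the top symbol of its first non-empty stack. Each rule applies for one control state and one active symbol. It pops that symbol, pushes a fixed word on each stack, and sets the control state. A *run* is a finite sequence of successively applicable rules.

**Definition 2.** *A system $\mu$ is a **priority system** if it can be represented as follows. There are a machine, an initial configuration, a vector $\tau\in\mathbb R^Q$, and for each rule a real weight and a label in $\mathcal A\times\mathcal O$. The number $\mu(w)$ is the sum, over runs labelled $w$ from the initial configuration, of the product of their weights times $\tau(\text{last control state})$.*

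The definition includes the following models.

- **Linear PSRs.** Use one stack symbol that is always pushed back. The weights are the entries of the update matrices, in a basis containing the initial state.
- **Pushdown POMDPs.** Take $k=1$, $\tau=1$, and transition probabilities as weights. The two-sided queue is an example: the control holds the sign, and the stack holds $|N_t|$ units above a bottom symbol, with the lowest unit marked.
- **Single-server queues with $k$ fixed priority classes.** Stack $i$ holds the jobs of class $i$, and a bottom symbol on stack $k$ represents idling. Bounded arrivals, service completions and rerouting between classes may depend on the action and on a hidden finite state.

In each case the observation is generated from the control state and the active symbol. Arbitrary labellings of the configurations, as in [1], are excluded. They must be, since labelling a growing queue can produce any reward sequence.

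**Proposition 2.** *Every priority system is algebraic.*

For $k=1$ this is a form of the classical result of Chomsky and Schützenberger [14].

*Proof.* *Emptying step.* Give each rule $\rho$ a variable weight $z_\rho$. Let $\Phi_{c,q'}(z)$ be the total weight of the runs from configuration $c$ that end with empty stacks and control state $q'$. This series converges absolutely when $\sum|z_\rho|<1$. We show by induction on $k$ that it is Nash near $0$, for every machine. For $k=0$ it is constant.

For a word $u$ on stack $k$, written with its top on the left, define the matrix

$$H_u(q,q')=\Phi_{(q;\,\emptyset,\dots,\emptyset,u),\,q'} .$$

A symbol on stack $k$ becomes active only after everything above it and everything on the other stacks is gone. Hence $H_{uv}=H_uH_v$. Let $H$ denote the collection of the matrices $H_y$ for single symbols $y$. It vanishes at $z=0$.

Split an emptying run from $c=(q;u_1,\dots,u_k)$ at the first moment when the first $k-1$ stacks are empty. Suppose that its first part pushes $v_1,\dots,v_n$ on stack $k$ and ends in $q''$. The possible second parts have total weight

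$$(H_{v_n}\cdots H_{v_1}H_{u_k})(q'',q').$$

To sum over first parts, build a machine with $k-1$ stacks and control set $Q\times Q$. Suppose $\rho$ pops one of the first $k-1$ stacks, moves $q_1$ to $q_2$, and pushes $v$ on stack $k$. For all $i,j\in Q$, include a rule that acts like $\rho$ on the first $k-1$ stacks, moves $(q_1,i)$ to $(q_2,j)$, and has weight $z_\rho H_v(j,i)$. Writing $\Phi'$ for the sums of this machine,

$$\Phi_{c,q'}=\sum_{q'',i}\Phi'_{((q,i);\,u_1,\dots,u_{k-1}),\,(q'',q'')}\;H_{u_k}(i,q').$$

The new weights are polynomials in $(z,H)$ that vanish at $z=0$. By induction, the right side is $\Psi_{c,q'}(z,H)$ for a function $\Psi_{c,q'}$ that is Nash near $(0,0)$. Separating the first rule of a run gives

$$H_y(q,q')=\sum_\rho z_\rho\,\Psi_{c_\rho,q'}(z,H),$$

where $\rho$ ranges over the rules for $(q,y)$ and $c_\rho$ is the resulting configuration. The derivative of the right side in $H$ vanishes at $z=0$. By (F3), these equations have a unique solution near $(0,0)$, and it is Nash. Since $H(z)$ is a continuous solution, it is Nash, and so is every $\Phi_{c,q'}$.

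*Stopping step.* We next sum over all runs from $c$, with terminal weight $\tau$. Add a control state $\dagger$ and put $\tau(\dagger)=1$. For each $q\in Q\cup\{\dagger\}$ and each symbol, add a rule of weight $\tau(q)$ that pops the symbol, pushes nothing, and moves to $\dagger$. Every original run that leaves a non-empty stack has exactly one completion by new rules. The required sum is therefore

$$\Phi_{c,\dagger}+\sum_{q\in Q}\tau(q)\Phi_{c,q}.$$

The new weights need not be small, so we rescale. Multiply the weight of each rule that pushes $n$ symbols in total by $\eta^{1-n}$. This multiplies the weight of every emptying run from $c$ by $\eta^{|c|}$, where $|c|$ counts the stack symbols in $c$. For a small fixed $\eta>0$ and $z$ near $0$, all rescaled weights are small. The sum is thus Nash near $z=0$.

*Matrix step.* Add a matrix index to the control state. Replace a rule of weight $p$ and label $ao$ by rules that also move index $i$ to $j$, with weights $pX_{ao}(i,j)$. Each entry of $\mu[X]$ is then a sum of the kind just treated. $\square$

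### 4.2 Moments of discounted rewards

**Proposition 3.** *For an algebraic system and any $d$, $r$ and $p\ge1$, the moment $E_\theta[V_{\epsilon_1}\cdots V_{\epsilon_p}]$ is a semialgebraic function on $\Theta_d\times(0,1)^p$.*

*Proof.* Put

$$F(\theta,x)=\sum_{t_1,\dots,t_p\ge1}x_1^{t_1}\cdots x_p^{t_p}\,E_\theta[R_{t_1}\cdots R_{t_p}].$$

The coefficients are polynomials in $\theta$ bounded by one on $\Theta_d$, so $F$ is continuous on $\Theta_d\times(-1,1)^p$. The moment equals $F\prod_i(\epsilon_i/x_i)$ at $x_i=1-\epsilon_i$. It suffices to treat $F$.

Index matrices by pairs $(m,I)$, with $m$ a memory state and $I\subseteq\{1,\dots,p\}$. For $I\ne\emptyset$ and $J\subseteq I$, set

$$X_{ao}\big((m,I),(m',J)\big)=\pi(a|m)\,\phi(m'|m,a,o)\,r(m,a,o)^{|I\setminus J|}\prod_{i\in I}x_i ,$$

and let all other entries be zero. A path from the full set to $\emptyset$ drops each index $i$ at some time $t_i$, and thereby collects the factor $x_i^{t_i}R_{t_i}$. Hence, for small $x$,

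$$F(\theta,x)=\sum_{m}\mu[X]\big((1,\{1,\dots,p\}),(m,\emptyset)\big).$$

So $F$ is Nash near $(\theta_0,0)$ for an interior point $\theta_0$, and there it satisfies a nonzero polynomial equation $\mathcal P(\theta,x,F)=0$. Expand the left side in powers of $x$. Its coefficients are polynomials in $\theta$ that vanish on an open set. The equation therefore holds on all of $\Theta_d\times(-1,1)^p$.

By cylindrical decomposition [17], a dense subset of $\Theta_d\times(0,1)^p$ is a finite union of connected semialgebraic cells, over each of which the real roots of $\mathcal P$ are finitely many continuous semialgebraic functions with disjoint graphs. By continuity, $F$ equals one of these roots on each cell. Its whole graph is the relative closure of the union of these pieces, so it is semialgebraic. $\square$

## 5 A logarithmic ergodic theorem

The next result concerns an arbitrary bounded process. It says that on a logarithmic clock, the variance of the accumulated reward fluctuations grows at most linearly. Norms and inner products are those of $L^2(P)$.

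**Theorem 4.** *Let $(R_t)$ be a process with values in $[0,1]$ such that $E[V_\epsilon V_\delta]$ is semialgebraic on $(0,1)^2$. Then, as $\epsilon\to0$, $V_\epsilon$ converges weakly in $L^2$ to a random variable $G\in[0,1]$. There is a constant $C$ such that, for all $1\le m\le n$,*

$$E\Big(\sum_{t=m}^n\frac{R_t-G}{t}\Big)^2\le C\Big(1+\log\frac nm\Big).\tag{2}$$

*Proof.* For $u,v>0$ put $Y_u=V_{e^{-u}}$ and $K(u,v)=\langle Y_u,Y_v\rangle$. The function $K$ is continuous and symmetric, with values in $[0,1]$. The positive constants $C,\kappa$ may change from line to line.

*Sector step.* By (F1) there are finitely many nonzero polynomials $p_{ij}$, at least one, with

$$\sum_{i,j}e^{-(iu+jv)}\,p_{ij}(K(u,v))=0 .\tag{3}$$

Let $S$ be the finite set consisting of $1$ and all $s>0$ for which two of the forms $iu+jv$ agree on the ray $v=su$. These rays cut the quadrant into open sectors. Put

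$$\Delta(u,v)=\min\Big\{u,\ v,\ \min_{s\in S}|v-su|\Big\}.$$

Fix a sector. No two forms agree in it, so one form, say $i_0u+j_0v$, is strictly smallest throughout. Its difference from any other form is positive on the sector. That difference is therefore a nonzero non-negative combination of the two linear forms that bound the sector, and is at least $\kappa\Delta$. Dividing (3) by its largest exponential gives

$$|p_{i_0j_0}(K)|\le Ce^{-\kappa\Delta}.$$

As $\Delta$ is unbounded on the sector, this polynomial is not constant. Factoring it shows that $K$ lies within $Ce^{-\kappa\Delta}$ of one of its roots. The part of the sector where $\Delta\ge\Delta_0$ is convex. For large $\Delta_0$, continuity forces the nearby root to be the same throughout that part. Thus each sector $\sigma$ has a real constant $c_\sigma$ with

$$|K-c_\sigma|\le Ce^{-\kappa\Delta}\quad\text{on }\sigma .\tag{4}$$

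*Chaining step.* We show that all $c_\sigma$ are equal. By symmetry, the two sectors adjoining the diagonal have the same constant $c$, and it suffices to consider a sector $\sigma$ above the diagonal.

Choose $b>1$ so close to $1$ that $[b^{-2},b^2]\cap S=\{1\}$ and that, for some integer $N\ge1$, all rays with slopes in $(b^{N-1},b^{N+1})$ lie in $\sigma$. Let $Z_U$ be the average of $Y_u$ over $[U,bU]$. Rescale the integrals by $U$ and apply (4) with dominated convergence. As $U\to\infty$,

$$\|Z_U\|^2\to c,\qquad \langle Z_U,Z_{bU}\rangle\to c,\qquad \langle Z_U,Z_{b^NU}\rangle\to c_\sigma .$$

The first two limits give $\|Z_U-Z_{bU}\|\to0$. Applying this $N$ times gives $\|Z_U-Z_{b^NU}\|\to0$, so $c_\sigma=c$. Consequently, on the whole quadrant,

$$|K(u,v)-c|\le C\beta(u,v),\qquad \beta(u,v)=e^{-\kappa u}+e^{-\kappa v}+\sum_{s\in S}e^{-\kappa|v-su|}.\tag{5}$$

The integral of $\beta$ over a product of intervals of lengths $U$ and $W$ is at most $C(U+W)$.

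*Limit step.* Let $B_U$ be the average of $Y_u$ over $(0,U)$. By (5),

$$\langle B_U,B_W\rangle=c+O(1/U+1/W).$$

So $B_U$ is Cauchy in $L^2$, and its limit $G\in[0,1]$ satisfies $\|G\|^2=c$. Averaging (5) over $v\in(0,W)$ and letting $W\to\infty$ gives $|\langle Y_u,G\rangle-c|\le Ce^{-\kappa u}$. Hence $|\langle Y_u-G,Y_v-G\rangle|\le C\beta(u,v)$, and

$$\Big\|\int_U^W(Y_u-G)\,du\Big\|^2\le C(W-U)\qquad(0\le U\le W).\tag{6}$$

For each $u$, $K(u,v)$ converges as $v\to\infty$, by (F2). The family $(Y_v)$ is bounded and lies in the closed span of the $Y_u$, so it converges weakly. Its limit is $G$, because its averages converge to $G$.

*Comparison step.* Substituting $\epsilon=e^{-u}$,

$$\int_0^{\log n}(Y_u-G)\,du=\sum_{t\ge1}\Big(1-\frac1n\Big)^t\,\frac{R_t-G}{t}.$$

This differs from $\sum_{t\le n}(R_t-G)/t$ by at most

$$\sum_{t\le n}\frac{t/n}{t}+\frac1n\sum_{t>n}\Big(1-\frac1n\Big)^t\le2 .$$

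Now (2) follows from (6) with $U=\log m$ and $W=\log n$. $\square$

## 6 Average reward RL in algebraic systems

By Proposition 3, Theorem 4 applies to every finite memory policy in an algebraic system. The variable $G$ plays the role that the conditional expectation of the reward given the invariant events plays in [1]. We can now prove the main result.

**Theorem 5.** *Fix an algebraic system, a finite memory policy, and a reward as in Section 2.*

*(a) For every event $F$ of positive probability, $E[\bar R_n|F]\to E[G|F]$. In particular, the expected average reward $g=\lim E\bar R_n$ exists and equals $EG$.*

*(b) $E(L_n-G)^2=O(1/\log n)$, and almost surely $|L_n-G|=O((\log n)^{-1/4})$.*

*(c) For every schedule with $t\alpha_t\to0$, the estimator (1) converges to $G$ in $L^2$. If $\sum_t t\alpha_t^2<\infty$, it also converges almost surely.*

*Proof.* (a) Weak convergence gives $E[V_\epsilon|F]\to E[G|F]$. Apply the Hardy–Littlewood theorem to the sequence $E[R_t|F]$.

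(b) The first bound follows from (2) with $m=1$. Put $n_j=\lceil e^{j^4}\rceil$. Then $P\{|L_{n_j}-G|>1/j\}=O(j^{-2})$, which is summable. For $n_j\le n\le n_{j+1}$,

$$|L_n-L_{n_j}|\le(h_n-h_{n_j})/h_n=O(1/j).$$

The Borel–Cantelli lemma gives the second bound.

(c) Put $\lambda_t=t\alpha_t$. For $m\le t\le n$, monotonicity lets us write $\lambda_t=\sum_{j=t}^n\delta_j$ with $\delta_j\ge0$. Then

$$\sum_{t=m}^n\alpha_t(R_t-G)=\sum_{j=m}^n\delta_j\sum_{t=m}^j\frac{R_t-G}t .$$

The Cauchy–Schwarz inequality, (2), and $\log(j/m)\le\sum_{t=m}^j1/t$ give

$$E\Big(\sum_{t=m}^n\alpha_t(R_t-G)\Big)^2\le C\lambda_m\Big(\lambda_m+\sum_{t=m}^n\alpha_t\Big).\tag{7}$$

We finish with a blocking argument in the manner of [19]. Fix $0<\eta<1/2$. From some time on, cut time into consecutive blocks whose step sizes sum to $s_j\in[\eta,2\eta]$. Let $m_j$ be the first time in block $j$, and let $\xi_j$ be the sum of $\alpha_t(R_t-G)$ over that block. By (7), $E\xi_j^2=O(\lambda_{m_j})$.

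The estimator moves by at most $s_j$ within block $j$. Hence the error $e_j=\hat G_{m_j-1}-G$ satisfies $|e_{j+1}-(1-s_j)e_j-\xi_j|\le s_j^2$, so

$$|e_{j+1}|\le(1-\eta)|e_j|+|\xi_j|+4\eta^2 .\tag{8}$$

If $\lambda_t\to0$, taking norms gives $\limsup\|e_j\|\le4\eta$. Therefore $\limsup\|\hat G_t-G\|\le6\eta$.

Further, $\eta\lambda_{m_{j+1}}$ is at most the sum of $t\alpha_t^2$ over block $j$. If $\sum t\alpha_t^2<\infty$, then $\sum E\xi_j^2<\infty$, and $\xi_j\to0$ almost surely. Now (8) gives $\limsup|\hat G_t-G|\le6\eta$ almost surely. Let $\eta\to0$ along a sequence. $\square$

By (a) and martingale convergence, $G$ equals the constant $g$ exactly when the expected average reward is the same after every possible finite history of memory states, actions and observations. In that case a single trajectory determines the value of the policy.

The two-sided queue is algebraic, so Proposition 1 shows that the theorem is sharp in two ways. *A schedule gives convergence in probability for all algebraic systems and finite memory policies if and only if $t\alpha_t\to0$.* Also, no fixed non-negative weights improve on the order $1/\log n$ throughout the class.

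The same step sizes yield a substitute for the stationary mean, and make temporal difference learning converge.

**Corollary 6.** *In the setting of Theorem 5, let $\omega$ be the action–observation sequence and $T$ the shift. Almost surely, the measures $h_n^{-1}\sum_{t\le n}t^{-1}\delta_{T^{t-1}\omega}$ converge weakly to a stationary measure $\bar P_\omega$.*

*Let the feature vector $f_t$ be a fixed function of a fixed number of recent action–observation pairs. For $0\le\gamma<1$ and a schedule with $\sum t\alpha_t^2<\infty$, the TD(0) iterates*

$$w_t=w_{t-1}+\alpha_t\big(R_t+\gamma f_t^\top w_{t-1}-f_{t-1}^\top w_{t-1}\big)f_{t-1}$$

*converge almost surely on the event that the second moment matrix of the features under $\bar P_\omega$ is nonsingular.*

*Proof.* Apply Theorem 5(b) to the indicators of the countably many finite words. Shifting time by a fixed amount changes a bounded logarithmic average by $O(1/h_n)$. So the measures converge on every cylinder, and their limit is stationary.

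Put $B_t=f_{t-1}(f_{t-1}-\gamma f_t)^\top$ and $b_t=R_tf_{t-1}$. Up to an affine change, their entries are rewards of our kind, so they have logarithmic limits $\bar B$ and $\bar b$. As in [20], stationarity and the Cauchy–Schwarz inequality give

$$x^\top\bar Bx\ge(1-\gamma)\int(x^\top f)^2\,d\bar P_\omega .$$

On the stated event there is thus $c>0$ with $\|I-s\bar B\|\le1-cs$ for small $s>0$.

Use the blocks of the preceding proof. The block sums of $\alpha_t(B_t-\bar B)$ and $\alpha_t(b_t-\bar b)$ tend to zero almost surely. Multiplying out the updates, block $j$ maps the error $e=w-\bar B^{-1}\bar b$ to

$$\big(I-s_j\bar B+O(\eta^2)+o(1)\big)e+O(\eta^2)+o(1).$$

For small $\eta$ the limiting error is $O(\eta)$, both at the ends of blocks and inside them. Let $\eta\to0$. $\square$

Logarithmic averaging is slow. We next describe the behavior of the ordinary running average, and show that a polynomial rate is available whenever it converges.

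**Theorem 7.** *Fix an algebraic system, $d$ and $r$.*

*(a) For every $\theta\in\Theta_d$, $\bar R_n$ converges in distribution.*

*(b) There is a semialgebraic set $\Theta^*\subseteq\Theta_d$ such that $\bar R_n\to G$ almost surely for $\theta\in\Theta^*$, while $\bar R_n$ does not converge in probability for $\theta\notin\Theta^*$.*

*(c) Truncate $V_{1/\sqrt n}$ after $n$ terms and project it onto the interval $L_n\pm(\log n)^{-1/5}$. This estimator converges to $G$ almost surely for every $\theta$. For $\theta\in\Theta^*$ its error is almost surely $O(n^{-c})$, for some $c>0$.*

*Proof.* (a) The functions $W_n(x)=\int_0^xR_{\lceil ns\rceil}ds$ lie in the space of $1$-Lipschitz functions on $[0,\infty)$ that vanish at $0$. This space is compact under locally uniform convergence. The continuous functionals

$$\Lambda_j(W)=j^2\int_0^\infty e^{-jx}W(x)\,dx,\qquad j=1,2,\dots,$$

separate its points. With $y=e^{-1/n}$ we have $\Lambda_j(W_n)=V_{1-y^j}$. By Proposition 3, each joint moment of these variables is a bounded semialgebraic function of $y$, so it converges as $y\to1$. By the Stone–Weierstrass theorem $W_n$ converges in distribution, and so does $W_n(1)=\bar R_n$.

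(b) By weak convergence, $E[V_\epsilon G]=\lim_{\delta\to0}E[V_\epsilon V_\delta]$ and $EG^2=\lim_{\epsilon\to0}E[V_\epsilon G]$. Hence $E_\theta(V_\epsilon-G)^2$ is semialgebraic in $(\theta,\epsilon)$. Let $\Theta^*$ be the set where it tends to zero.

For $\theta\in\Theta^*$ it is eventually at most $\epsilon^c$, by (F2). Along $\epsilon_j=j^{-4/c}$, the Borel–Cantelli lemma gives $|V_{\epsilon_j}-G|\le1/j$ eventually. Since $|dV_\epsilon/d\epsilon|\le2/\epsilon$, almost surely

$$|V_\epsilon-G|=O(\epsilon^{c/4}).\tag{9}$$

The Hardy–Littlewood theorem, applied to each trajectory, gives $\bar R_n\to G$.

Conversely, if $\bar R_n$ converges in probability, it converges in $L^2$. Then $V_\epsilon=\epsilon^2\sum_nn(1-\epsilon)^{n-1}\bar R_n$ converges in $L^2$, necessarily to $G$. So $\theta\in\Theta^*$.

(c) The interval shrinks to $G$, which gives convergence. The truncation error is at most $e^{-\sqrt n}$. For $\theta\in\Theta^*$, (9) and Theorem 5(b) show that the projection is eventually inactive, and (9) gives the rate. $\square$

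**Policy improvement.** For linear PSRs, under ergodicity assumptions, the average reward is a rational function of the policy parameters [21]. The following is a counterpart for algebraic systems. Write $g_\epsilon(\theta)=E_\theta V_\epsilon$, so that $g(\theta)=\lim_{\epsilon\to0}g_\epsilon(\theta)$.

**Theorem 8.** *Fix an algebraic system, $d$ and $r$. The function $g$ is semialgebraic. There are $c>0$ and a nonzero polynomial $D$, with $|D|\le1$ on $\Theta_d$, such that $g$ is analytic on $U=\{\theta\in\operatorname{int}\Theta_d:D(\theta)\ne0\}$ and*

$$|g_\epsilon(\theta)-g(\theta)|\le\epsilon^c,\qquad\|\nabla g_\epsilon(\theta)-\nabla g(\theta)\|_\infty\le\epsilon^c\tag{10}$$

*for $\theta\in U$ and $\epsilon<|D(\theta)|$.*

*If the system can be reset, one algorithm, using neither a model nor a convergence test, outputs $\theta_n\in\Theta_d$ with $g(\theta_n)\to\sup_Ug$ almost surely.*

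*Proof.* The first assertion follows from Proposition 3 and (F1).

We next make (F2) uniform. Suppose $f(\theta,\epsilon)$ is semialgebraic and tends to $0$ for each $\theta$ in a semialgebraic subset of $\Theta_d$. Take $c$ from (F2). Let $\epsilon_0(\theta)\in(0,1]$ be maximal such that $|f|\le\epsilon^c$ for all $\epsilon<\epsilon_0(\theta)$. This function is semialgebraic, so it satisfies a nonzero polynomial equation $\sum_jp_j(\theta)\epsilon_0^j=0$. After dividing by a power of $\epsilon_0$, the polynomial $p_0$ is nonzero. As $\Theta_d$ is bounded, $|p_0|\le C\epsilon_0$. Thus, with $D=p_0/C$,

$$|f(\theta,\epsilon)|\le\epsilon^c\quad\text{whenever }\epsilon<|D(\theta)|.\tag{11}$$

We may assume $|D|\le1$ on $\Theta_d$, so finitely many such polynomials can be replaced by their product.

Each $g_\epsilon$ is analytic in the interior of $\Theta_d$. Indeed, $E_\theta R_t$ is a polynomial of degree at most $2t$ in the probabilities $\pi,\phi$, with non-negative coefficients. After complex relative changes of size at most $\eta$, its modulus is at most $(1+\eta)^{2t}$. For small $\eta$ the series for $g_\epsilon$ therefore converges uniformly.

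By (F2), $\partial_ig_\epsilon(\theta)$ has a limit $\ell_i(\theta)\in[-\infty,\infty]$. Suppose $\ell_i=+\infty$ on a set with non-empty interior. Applying (11) to $1/\max(1,\partial_ig_\epsilon)$ shows that $\partial_ig_\epsilon\to\infty$ uniformly on some ball. This contradicts $0\le g_\epsilon\le1$. The same holds for $-\infty$. By (F1), all $\ell_i$ are finite outside the zero set of a nonzero polynomial.

Apply (11) there to $g_\epsilon-g$ and to each $\partial_ig_\epsilon-\ell_i$. Let $D$ be the product of all the polynomials obtained, including one outside whose zeros $g$ is analytic. Convergence is locally uniform on $U$, so $\ell_i=\partial_ig$. This proves (10).

With resets, proceed in stages. At stage $n\ge2$ put $\epsilon_n=n^{-\log n}$ and draw $n$ independent uniform policies from $\Theta_d$. For each, run $n$ episodes of geometric length with mean $1/\epsilon_n$ and average their last rewards. This is an unbiased estimate of $g_{\epsilon_n}$. Output the policy with the largest estimate.

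A nonzero polynomial satisfies $\operatorname{vol}\{\theta\in\Theta_d:|D(\theta)|\le\epsilon\}=O(\epsilon^{c'})$ for some $c'>0$ [22], and $\sum_nn\epsilon_n^{c'}<\infty$. So almost surely (10) applies to all candidates at all late stages. By Hoeffding's inequality, their estimates are eventually all within $n^{-1/4}+\epsilon_n^c$ of their average rewards. Finally, $U$ is open, has full measure, and $g$ is continuous on it. The best value among the candidates therefore tends to $\sup_Ug$ almost surely. $\square$

With resets, $\nabla g_\epsilon$ has the usual unbiased likelihood ratio estimator [23]. By (10), its bias as an estimator of $\nabla g$ is polynomially small in the horizon at almost every policy.

## 7 Conclusions and future work

The AMS property is not necessary for model-free evaluation of finite-state rewards. In an algebraic system, every finite memory policy has an expected average reward, and step sizes $1/(t\log t)$ recover its conditional value from one trajectory. The class contains all linear PSRs, together with pushdown systems and priority queues that are not absolutely AMS. Section 3.2 shows that the fixed priority order cannot simply be dropped.

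Several questions remain. Our lower bound concerns fixed non-negative weights, and nonlinear estimators may be faster where running averages diverge. Our optimization result needs resets, fixes the memory size, and leaves out a null set of policies. Finally, some natural systems are not algebraic, such as a planar grid with one marked cell, whose generating function has a logarithmic singularity. It would be interesting to know which slower schedules they require.
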